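\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp sample size threshold for the variation of the posterior variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the asymptotic results of Martin and Elster on the variation of the posterior variance extend to finite samples and irregular models. The data are conditionally i.i.d., and the parameter of interest is real with finite prior variance. We divide the second moment of the posterior variance after $N$ observations by the prior second moment of the mean squared error of an estimator that uses $n$ observations. This ratio is bounded over all models, priors and estimators if and only if $N\geq 2n+1$. Its supremum equals one for $N\geq 3n$. For $N=2n+j$ with $j\geq1$ and $j/n\to0$, the supremum is asymptotic to $\frac{4}{27}(1-1/j)^{j-1}N/j$, and Bernoulli data are asymptotically the worst case. We draw the consequences for sample size determination and find the threshold for every higher integer moment. We also give a sufficient condition for the $L^2$ limit under the prior predictive that Martin and Elster assume.
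\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian sample size determination (SSD) has to promise a precision before the data that determine this precision have been seen. Let $\theta=(\theta_0,\theta')$ consist of a real parameter of interest and an arbitrary nuisance parameter. Throughout, the prior $\pi$ is proper with $\EE_\pi[\theta_0^2]<\infty$, and the observations $x_1,x_2,\ldots$ are i.i.d.\ given $\theta$. We write $\xx_n=(x_1,\ldots,x_n)$ and
\begin{align*}
u_n^2=\Var(\theta_0\,|\,\xx_n)\,,\qquad \overline{u_n^2}=\EE[u_n^2]\,,\qquad \Delta u_n^2=(\Var(u_n^2))^{1/2}\,.
\end{align*}
Here $\EE$ refers to the joint law of parameter and data, so the last two quantities are computed under the prior predictive. Given a precision $\eps$, the \emph{average posterior variance criterion} (APVC) selects the first $n\geq 1$ with $\overline{u_n^2}<\eps^2$ \cite{PT,WG}. We call it $\widetilde n_\eps$. To protect against unlucky data, Martin and Elster \cite{ME} proposed the \emph{variation of the posterior variance criterion} (VPVC)
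\begin{align}
\label{eq:VPVC}
\overline{u_n^2}+k\,\Delta u_n^2<\eps^2
\end{align}
with a fixed $k>0$. Its first solution is called $n_\eps$.

The analysis in \cite{ME} assumes that $n u_n^2$ converges in $L^2$ to the inverse Fisher information $I_{\theta_0}^{-1}$. If $\gamma$ is the coefficient of variation of $I_{\theta_0}^{-1}$ under the prior, Lemmas 3.2 and 3.4 of \cite{ME} then give $\Delta u_n^2/\overline{u_n^2}\to\gamma$ and $n_\eps/\widetilde n_\eps\to1+k\gamma$. Behind both limits is the relation
\begin{align}
\label{eq:ME}
\big(\overline{u_n^2}\big)^2+(\Delta u_n^2)^2=\EE[u_n^4]\sim\EE_\pi\big[(I_{\theta_0}^{-1}/n)^2\big]\,.
\end{align}
Since $I_{\theta_0}^{-1}/n$ plays the role of a mean squared error, \eqref{eq:ME} says that the posterior variance varies no more than the mean squared error varies across the prior. This statement has a meaning in every model and at every sample size, and we determine how many additional observations make it true in this generality.

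For an estimator $T=T(\xx_n)$ let $R_T(\theta)=\EE[(T-\theta_0)^2\,|\,\theta]$. For $n,N\geq1$ put
\begin{align}
\label{eq:K}
K(n,N)=\sup\frac{\EE[u_N^4]}{\EE_\pi[R_T^2]}\,,
\end{align}
where the supremum runs over all models, priors and estimators with $0<\EE_\pi[R_T^2]<\infty$. We prove in Theorem \ref{thm:threshold} that
\begin{align}
\label{eq:main1}
K(n,N)<\infty\iff N\geq 2n+1\,,\qquad K(n,N)=1\ \text{ for }N\geq3n\,.
\end{align}
Theorem \ref{thm:constant} gives the exact rate of divergence at the threshold. If $j=N-2n\geq1$ and $j/n\to0$, then
\begin{align}
\label{eq:main2}
K(n,N)\sim\frac{4}{27}\,\beta_j\,\frac Nj\,,\qquad \beta_j=\Big(1-\frac1j\Big)^{j-1},\quad\beta_1=1\,.
\end{align}
For instance, $K(n,2n+1)\sim 8n/27$, while the factor in front of $N/j$ tends to $4/(27e)$ for large $j$.

For SSD this has the following meaning. The APVC may hold at $n$ with an arbitrarily large margin, and the mean squared error may be constant in $\theta$, while the VPVC fails at every sample size up to $2n$. With one more observation this can no longer happen (Corollary \ref{cor:SSD}).

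For a normal mean with known variance, prior-free bounds on $\EE[u_N^4]$ are known from information theory \cite{GWSV,Dytso}. For general models the closest tool we know of is the median trick \cite{NY,JVV}. The median of three independent copies of $T$ gives $K(n,3n)\leq3$, and it gives nothing below $3n$. Medians over overlapping subsamples, and over unions of small blocks, were used by Minsker \cite{Minsker} to improve constants in mean estimation, with $N/n\to\infty$. We also use overlapping subsamples and blocks, but do not know of earlier work on \eqref{eq:K}. Our upper bounds rely on the spectrum of the Kneser graph, as in Lov\'asz's proof of the Erd\H{o}s--Ko--Rado theorem \cite{Lovasz}. See \cite{Liggett} for a different statistical use of that theorem. For \eqref{eq:main2} we also need the hypercontractive estimate that follows from the work of Lee and Yau \cite{LY}, which we apply in the spirit of \cite{KKL}.

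Section \ref{sec:examples} derives the lower bounds from normal and Bernoulli data. Section \ref{sec:general} proves \eqref{eq:main1} and applies it to the VPVC, and Section \ref{sec:critical} proves \eqref{eq:main2}. In Section \ref{sec:higher} we show that the threshold for the $r$-th moment is $r(n+1)-1$. There we also take up a question left open in \cite{ME}, namely how to verify their $L^2$ limit under the prior predictive.

\section{Lower bounds from two examples}
\label{sec:examples}

In both examples $T$ is the posterior mean given $\xx_n$. We denote its mean squared error by $R_n(\theta)$ and the coefficient of variation of $R_n$ under the prior by $\gamma_n$. This is the finite sample counterpart of $\gamma$, and
\begin{align}
\label{eq:gamman}
\EE_\pi[R_n]=\overline{u_n^2}\,,\qquad \EE_\pi[R_n^2]=(1+\gamma_n^2)\big(\overline{u_n^2}\big)^2\,.
\end{align}

\subsection{Doubling the sample size: normally distributed data}
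\label{subsec:normal}

Let $x_i\sim\mathcal N(\theta,\sigma^2)$ with known $\sigma$, and let $\theta=\theta_0$ be uniform on $\{-1,1\}$. By symmetry $R_n(1)=R_n(-1)$, so $\gamma_n=0$. With $S=\sigma^{-2}\sum_{i\leq N}x_i$ and $\tau=N/\sigma^2$ we have $u_N^2=\cosh(S)^{-2}$. The prior predictive density of $S$ is $(2\pi\tau)^{-1/2}e^{-\tau/2}e^{-s^2/(2\tau)}\cosh s$. Hence, for $r=1,2$,
\begin{align*}
\EE[u_N^{2r}]=\frac{e^{-\tau/2}}{\sqrt{2\pi\tau}}\int e^{-s^2/(2\tau)}(\cosh s)^{1-2r}\,\dd s\,.
\end{align*}
For fixed $N$ and $\sigma\to0$ the integral has a finite, positive limit. Therefore
\begin{align}
\label{eq:normalorders}
\overline{u_N^2}\asymp\sigma\,e^{-N/(2\sigma^2)}\,,\qquad \Delta u_N^2\asymp\sigma^{1/2}e^{-N/(4\sigma^2)}\,.
\end{align}
In particular, for every $n$ there is a $c>0$ such that for small $\sigma$
\begin{align}
\label{eq:normal}
\Delta u_N^2\geq c\,\sigma^{-1/2}\;\overline{u_n^2}\qquad\text{for all }1\leq N\leq2n\,.
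\end{align}
Together with \eqref{eq:gamman} this shows that $K(n,N)=\infty$ for $N\leq2n$.

\subsection{A few observations more: Bernoulli distributed data}
\label{subsec:bernoulli}

Let $N=2n+j$ with $j\geq1$ and $j/n\to0$. We put prior mass $1/2$ on each of the success probabilities
\begin{align*}
p_1=\frac{1-1/n}{j}\,,\qquad p_0=2p_1(1-p_1)^{N-1}\,.
\end{align*}
Then $np_1\to\infty$ and $Np_0\to0$. The ratio in \eqref{eq:K} does not change under an affine map of $\theta_0$ and $T$, so we may label $p_0,p_1$ by $\theta_0=0,1$.

Consider the event of exactly one success in $N$ trials. Its joint probability with $\theta_0=1$ is $W=\frac12Np_1(1-p_1)^{N-1}$, and with $\theta_0=0$ it is $(2+o(1))W$. On this event $u_N^2\to2/9$, so
\begin{align*}
\EE[u_N^4]\geq(1+o(1))\cdot3W\cdot\frac4{81}=(1+o(1))\,\frac4{27}\,W\,.
\end{align*}
On the other hand, comparing the posterior mean with the estimator $\max_{i\leq n}x_i$ gives
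\begin{align*}
\overline{u_n^2}\leq\tfrac12\big((1-p_1)^n+np_0\big)=(\tfrac12+o(1))(1-p_1)^n\,,
\end{align*}
because $np_0/(1-p_1)^n\leq2np_1e^{-np_1}$. For a uniform prior on two points we have $\EE_\pi[R_n^2]\leq2(\EE_\pi[R_n])^2$, so $\EE_\pi[R_n^2]\leq(\frac12+o(1))(1-p_1)^{2n}$. Using $p_1\leq1/j$ we arrive at
\begin{align}
\label{eq:bernoulli}
K(n,N)\geq(1+o(1))\,\frac4{27}\,Np_1(1-p_1)^{j-1}\geq(1+o(1))\,\frac4{27}\,\beta_j\,\frac Nj\,.
\end{align}

The point masses are not essential for these two bounds on $K$. For fixed sample sizes, all quantities involved are continuous under weak convergence of priors on a compact parameter interval, by dominated convergence. So two narrow smooth bumps serve equally well. Note also that the examples are tuned to the sample size. They do not contradict the limits in \cite{ME}, where model and prior stay fixed.

\section{Behavior for arbitrary models}
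\label{sec:general}

Averaging $T$ over the permutations of its arguments does not increase $R_T$, so for upper bounds we may take $T$ symmetric. By an $n$-set we mean a subset of $\{1,\ldots,N\}$ with $n$ elements. For an $n$-set $A$, let $T_A$ be the estimate computed from $(x_i)_{i\in A}$.

Let $N\geq 2n$ and let $(A,B)$ be a uniformly chosen pair of disjoint $n$-sets. We write $\av{\cdot}$ and $\PP$ for averages and probabilities over such choices of indices. For a real function $t$ on the $n$-sets and a probability measure $\mu$ on $\mathbb R$ define
\begin{align*}
F(t,\mu)=\av{\int(t_A-y)^2(t_B-y)^2\,\mu(\dd y)}\,.
\end{align*}
Now take $t_A=T_A$, and let $\mu$ be the posterior of $\theta_0$ given any data that include $\xx_N$. Disjoint subsamples are independent given $\theta$, so
\begin{align}
\label{eq:EF}
\EE[F(t,\mu)]=\EE_\pi[R_T^2]\,.
\end{align}
It therefore suffices to bound $F(t,\mu)$ from below in terms of $\Var(\mu)$, for deterministic $t$ and $\mu$.

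\begin{lemma}[Lov\'asz]
\label{lem:kneser}
For $N\geq2n$ and every $t$ we have $\Cov(t_A,t_B)\geq-\frac n{N-n}\Var(t_A)$.
\end{lemma}
\begin{proof}
Averaging over the $n$-sets disjoint from a given one is a symmetric operator that fixes the constants. By \cite{Lovasz} its eigenvalues are $(-1)^d\binom{N-n-d}{n-d}/\binom{N-n}{n}$ for $0\leq d\leq n$. The least of them is $-n/(N-n)$.
\end{proof}

\begin{lemma}
\label{lem:F}
Let $N>2n$ and $\delta=\min\{(N-2n)/n,\,1\}$. For every $t$ and every $\mu$ with finite variance,
\begin{align*}
F(t,\mu)\geq\delta(2-\delta)\Var(\mu)^2\,.
\end{align*}
\end{lemma}
\begin{proof}
We may assume that $\Var(\mu)>0$ and that $\mu$ has a finite fourth moment, since otherwise the claim is trivial. After an affine map, $\mu$ has mean $0$ and variance $1$. Let $s$ be its third moment. Then $q(y)=y^2-sy-1$ is orthogonal to $1$ and $y$ in $L^2(\mu)$, and
\begin{align*}
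(y-t_A)(y-t_B)=q(y)+(s-t_A-t_B)\,y+(1+t_At_B)\,.
\end{align*}
Consequently
\begin{align}
\label{eq:decomp}
F(t,\mu)=\int q^2\,\dd\mu+\av{(t_A+t_B-s)^2}+\av{(1+t_At_B)^2}\,.
\end{align}
With $z=-\av{t_At_B}$ this gives $F\geq\Var(t_A+t_B)+(1-z)^2$. If $z\leq0$, then $F\geq1$ and we are done. If $z>0$, we use Lemma \ref{lem:kneser} and $-\Cov(t_A,t_B)=z+\av{t_A}^2\geq z$ to get
\begin{align*}
\Var(t_A+t_B)\geq2\Big(\frac{N-n}{n}-1\Big)\big(-\Cov(t_A,t_B)\big)\geq2\delta z\,.
\end{align*}
Finally, $2\delta z+(1-z)^2=\delta(2-\delta)+(1-\delta-z)^2$.
\end{proof}

\begin{theorem}[The threshold]
\label{thm:threshold}
We have $K(n,N)=\infty$ for $N\leq2n$,
\begin{align*}
K(n,N)\leq\frac{n^2}{(N-2n)(4n-N)}\qquad\text{for }2n<N\leq3n\,,
\end{align*}
and $K(n,N)=1$ for $N\geq3n$.
\end{theorem}
\begin{proof}
The first statement was shown in Section \ref{subsec:normal}. The upper bounds follow from Lemma \ref{lem:F} and \eqref{eq:EF}. To see that $K\geq1$, take $\theta_0$ uniform on $\{-1,1\}$, data that do not depend on $\theta$, and $T=0$.
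\end{proof}

After tripling the sample size, \eqref{eq:ME} thus holds as an inequality with constant one in every model. No fourth moment of the estimator is needed. We now translate the theorem into a statement about the two criteria.

\begin{corollary}[From the APVC to the VPVC]
\label{cor:SSD}
Let $n\geq1$ and $k>0$.
\begin{enumerate}
\item Consider any model and prior with $\overline{u_n^2}>0$ and $\gamma_n<\infty$, and put $\Gamma=\sqrt{(1+k^2)(1+\gamma_n^2)}$. If $\Gamma\,\overline{u_n^2}<\eps^2$, the VPVC holds at every $N\geq3n$. If $\sqrt n\,\Gamma\,\overline{u_n^2}<\eps^2$, it holds at every $N\geq2n+1$.
\item For every $M>0$ there are a normal model, a prior with $\gamma_n=0$ and an $\eps$ such that $M\,\overline{u_n^2}<\eps^2$, $\widetilde n_\eps=n$ and $n_\eps=2n+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{eq:gamman},
\begin{align*}
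\overline{u_N^2}+k\,\Delta u_N^2\leq\sqrt{(1+k^2)\,\EE[u_N^4]}\leq\sqrt{K(n,N)}\;\Gamma\,\overline{u_n^2}\,.
\end{align*}
Point 1 follows, since $K(n,N)\leq n^2/(2n-1)\leq n$ for $N>2n$. For point 2 take the model of Section \ref{subsec:normal} with small $\sigma$ and $\eps^2=\sigma^{-1/4}\,\overline{u_n^2}$. Then \eqref{eq:normalorders} gives $\widetilde n_\eps=n$, \eqref{eq:normal} gives $n_\eps>2n$, and point 1 gives $n_\eps\leq2n+1$.
\end{proof}

\section{Behavior for $N$ close to $2n$}
\label{sec:critical}

Let $N=2n+j$ with $j\geq 1$. For small $j/n$, Theorem \ref{thm:threshold} and \eqref{eq:bernoulli} differ by a bounded factor. To remove it, we show that whenever $F$ is of order $\Var(\mu)^2/N$, the mechanism of Section \ref{subsec:bernoulli} is present: both $t_A$ and $t_B$ are wrong, and exactly one of the $j$ unused observations would correct the error.

We extend the pair $(A,B)$ to a uniformly chosen partition
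\begin{align*}
\{1,\ldots,N\}=D\cup\{a\}\cup B\cup C\,,\qquad |D|=n-1,\quad|B|=n,\quad|C|=j\,,
\end{align*}
with $A=D+a$, where $D+a$ abbreviates $D\cup\{a\}$. We say that $c\in C$ \emph{repairs} at $y\in\mathbb R$ if $|t_{D+c}-y|<\frac12|t_A-y|$, and we set
\begin{align*}
F_1(t,\mu)=\av{\int(t_A-y)^2(t_B-y)^2\,\mathbf 1\{\text{exactly one $c\in C$ repairs at $y$}\}\,\mu(\dd y)}\,.
\end{align*}
Take $t$ and $\mu$ as in \eqref{eq:EF}. Given the partition, $\theta$ and $(x_i)_{i\in A\cup B}$, the $j$ events ``$c$ repairs at $\theta_0$'' are independent and have the same probability. Since $\max_p jp(1-p)^{j-1}=\beta_j$, we obtain
\begin{align}
\label{eq:EF1}
\EE[F_1(t,\mu)]\leq\beta_j\,\EE_\pi[R_T^2]\,.
\end{align}

We need two known facts about functions of sets of a fixed size, see \cite[Section 2]{FI}. The degree of such a function is its least degree as a polynomial in the indicators of the elements. Norms refer to the uniform distribution.
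\begin{itemize}
\item[(S)] A function $g$ on the $n$-sets has an orthogonal decomposition $g=\sum_{d=0}^ng_d$. Here $g_d$ has degree at most $d$ and is an eigenfunction, with eigenvalue $d(N+1-d)$, of the Laplacian of the graph that joins two $n$-sets when they share $n-1$ elements.
\item[(H)] There is an absolute constant $H$ such that $\|\phi\|_2\leq H^d\|\phi\|_1$ for every $\phi$ of degree at most $d$ on the $l$-sets, provided $1/4\leq l/N\leq3/4$.
\end{itemize}
The usual form of (H), which rests on \cite{LY}, has $\|\phi\|_{4/3}$ on the right. The form above follows from it by $\|\phi\|_{4/3}^2\leq\|\phi\|_1\|\phi\|_2$.

Let $\bar g(D)$ be the average of $g(D+c)$ over all $c\notin D$, and put $\nabla g(D,c)=g(D+c)-\bar g(D)$. Deleting an element of an $n$-set and then adding one can be done in $n(N-n+1)$ ways. So (S) gives, for uniform $(D,c)$,
\begin{align}
\label{eq:dirichlet}
\av{\nabla f\,\nabla g}=\sum_{d=1}^n\lambda_d\av{f_d\,g_d}\,,\qquad\lambda_d=\frac{d(N+1-d)}{n(N-n+1)}\,.
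\end{align}
Note that $\lambda_d\geq\max\{1,d/2\}\,\lambda_1$, and that $N\lambda_1\to4$ for fixed $j$.

\begin{lemma}
\label{lem:boolean}
Fix $j$ and let $n\to\infty$ along a sequence. For each $n$, let $f$ be a $\{0,1\}$-valued function on the $n$-sets and $\mathcal X$ a family of $n$-sets, such that
\begin{align*}
\PP(f(A)=f(B))=O(1/N)\,,\qquad\PP(A\in\mathcal X)\to0\,.
\end{align*}
Let $\mathcal E$ be the event that $f(A)=f(B)$, that exactly one $c\in C$ has $f(D+c)\neq f(A)$, and that none of $A$, $B$ and $D+c$, $c\in C$, lies in $\mathcal X$. Then $\liminf N\,\PP(\mathcal E)\geq j$.
\end{lemma}
\begin{proof}
Choose $c$ uniformly from $C$, so that $(D,c)$ is uniform. Since $\PP(f(A)\neq f(B))\leq4\Var(f)$, we have $\Var(f)\to1/4$. If $f(D+a)\neq f(D+c)$, then one of these two values equals $f(B)$. Hence
\begin{align}
\label{eq:energy}
\av{(\nabla f)^2}=\av{\bar f(1-\bar f)}\leq\tfrac12\,\PP\big(f(D+a)\neq f(D+c)\big)=O(1/N)\,.
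\end{align}
Define
\begin{align*}
h(A)=\PP\big(f(A)=f(B)\text{ or }A\in\mathcal X\text{ or }B\in\mathcal X\;\big|\;A\big)
\end{align*}
and $\kappa=(\av h+\av{\bar f(1-\bar f)})^{1/2}$, so that $\kappa\to0$. Call an $n$-set \emph{bad} if $h>\kappa$ there, and an $(n-1)$-set \emph{bad} if $\bar h+\bar f(1-\bar f)>\kappa$ there. By Markov's inequality, each kind of bad set has density at most $\kappa$. Let $G$ be the event that neither $D$ nor $D+c$ is bad.

\emph{Step 1: removing the bad sets.} We claim that
\begin{align}
\label{eq:robust}
\liminf N\av{(\nabla f)^2\,\mathbf 1_G}\geq1\,.
\end{align}
Fix an integer $d_0$ and put
\begin{align*}
g=\sum_{d=1}^{d_0}\frac{\lambda_1}{\lambda_d}f_d\,,\qquad v=\sum_{d=1}^{d_0}\|f_d\|_2^2\,.
\end{align*}
By \eqref{eq:dirichlet} we have $\av{\nabla f\,\nabla g}=\lambda_1v$ and $\av{(\nabla g)^2}\leq\lambda_1v$. By \eqref{eq:dirichlet} and \eqref{eq:energy} we have $v\geq\Var(f)-c_0/d_0$, with $c_0$ independent of $n$ and $d_0$.

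Conditioning $(\nabla g)^2$ on $D$, or on $D+c=A'$, gives the nonnegative functions
\begin{align*}
\overline{g^2}(D)-\bar g(D)^2\qquad\text{and}\qquad\frac1n\sum_{i\in A'}\big(g(A')-\bar g(A'\setminus\{i\})\big)^2\,.
\end{align*}
Both have mean $O(1/N)$. Both have degree at most $2d_0$, because averaging over an added or a deleted element does not raise the degree. Indeed, these two averages turn the monomial $\mathbf 1\{S\subset\cdot\,\}$ into
\begin{align*}
\mathbf 1\{S\subset D\}+\frac{\mathbf 1\{|S\setminus D|=1\}}{N-n+1}\qquad\text{and}\qquad\Big(1-\frac{|S|}n\Big)\mathbf 1\{S\subset A'\}\,,
\end{align*}
which depend only on the elements of $S$. By (H), both conditional averages have $L^2$ norm $O(1/N)$. The Cauchy--Schwarz inequality now gives $\av{(\nabla g)^2\mathbf 1_{G^c}}=O(\sqrt\kappa/N)$, and then, with \eqref{eq:energy}, $\av{\nabla f\,\nabla g\,\mathbf 1_{G^c}}=o(1/N)$. Therefore
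\begin{align*}
\av{(\nabla f)^2\mathbf 1_G}\geq2\av{\nabla f\,\nabla g\,\mathbf 1_G}-\av{(\nabla g)^2}\geq\lambda_1v-o(1/N)\,.
\end{align*}
Letting first $n\to\infty$ and then $d_0\to\infty$ proves \eqref{eq:robust}.

\emph{Step 2: finding the exceptional element.} If $D$ is not bad, then
\begin{align*}
\alpha:=\min\{\bar f(D),1-\bar f(D)\}\leq2\bar f(D)(1-\bar f(D))\leq2\kappa\,.
\end{align*}
Call $i\notin D$ \emph{exceptional} if $f(D+i)$ takes the rarer of the two values. If $c$ is not exceptional, then $(\nabla f)^2=\alpha^2\leq4\kappa\bar f(1-\bar f)$. By \eqref{eq:energy}, such pairs $(D,c)$ contribute $o(1/N)$ to the average in \eqref{eq:robust}. As $(\nabla f)^2\leq1$, we conclude that
\begin{align}
\label{eq:exceptional}
\PP(G\text{ holds and $c$ is exceptional})\geq(1-o(1))/N\,.
\end{align}

\emph{Step 3: the remaining elements.} Condition on a pair $(D,c)$ as in \eqref{eq:exceptional}. The set $B$ is uniform among the $n$-sets disjoint from $D+c$. So, with probability at least $1-\kappa$, we have $f(B)\neq f(D+c)$ and neither set lies in $\mathcal X$. Each of the $j$ elements $i$ of $\{a\}\cup(C\setminus\{c\})$, listed in random order, is uniform outside $D+c$. Since $\alpha\leq2\kappa$, $\bar h(D)\leq\kappa$ and $h=1$ on $\mathcal X$, the probability that $i$ is exceptional or $D+i\in\mathcal X$ is at most $6\kappa$.

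Thus, with conditional probability at least $1-(6j+1)\kappa$, the event $\mathcal E$ occurs and $c$ is the element of $C$ that it singles out. Unconditionally this has probability $\PP(\mathcal E)/j$, so the lemma follows from \eqref{eq:exceptional}.
\end{proof}

The next lemma reduces general $t$ and $\mu$ to this two-valued situation.

\begin{lemma}
\label{lem:F1}
Fix $j$ and let $n\to\infty$ along a sequence. For each $n$, let $\mu$ have mean $0$ and variance $1$, and let $t$ satisfy $F(t,\mu)=O(1/N)$. Then $\liminf N\,F_1(t,\mu)\geq27j/4$.
\end{lemma}
\begin{proof}
Let $y_-<0<y_+$ be the roots of the polynomial $q$ in \eqref{eq:decomp}, and let $\nu$ be the law on $\{y_-,y_+\}$ with mean $0$. It has variance $1$ and third moment $s$, so \eqref{eq:decomp} reads
\begin{align*}
F(t,\mu)=\int q^2\,\dd\mu+F(t,\nu)\,.
\end{align*}
Both terms on the right are $O(1/N)$. Let $w\leq1/2$ be the smaller weight of $\nu$ and let $L=y_+-y_-$. Then $w(1-w)L^2=1$, and in particular $L\geq2$.

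Let $f(A)\in\{0,1\}$ indicate the root nearer to $t_A$, with ties broken arbitrarily. If $f(A)=f(B)$, the other root contributes at least $w(L/2)^4\geq1/(16w)$ to the integral in $F(t,\nu)$. On the other hand, Lemma \ref{lem:kneser} gives
\begin{align*}
\PP(f(A)\neq f(B))\leq2\Big(1+\frac n{n+j}\Big)\Var(f)\leq1-\frac j{2(n+j)}\,.
\end{align*}
Combining the two estimates,
\begin{align*}
\frac j{2(n+j)}\leq\PP(f(A)=f(B))\leq16\,w\,F(t,\nu)\,.
\end{align*}
So $\PP(f(A)=f(B))=O(1/N)$, and $w$ stays bounded away from $0$.

Fix $0<\xi<1/3$, and let $\mathcal X$ consist of the sets $A$ for which $t_A$ is farther than $\xi$ from both roots. For $A\in\mathcal X$, the root farther from $t_B$ contributes at least $w\xi^2$ to the integral in $F(t,\nu)$. Hence $\PP(A\in\mathcal X)\to0$, and Lemma \ref{lem:boolean} applies.

Since $L\geq2$, the distance from any $y$ to the nearer root is at most $|q(y)|$, which tends to $0$ in $L^2(\mu)$. Rounding to the nearer root therefore turns $\mu$ into a law on $\{y_-,y_+\}$ with mean $o(1)$, whose weights differ from those of $\nu$ by $o(1)$. It follows that $\mu$ gives mass at least $w-o(1)$ to the $\xi$-neighborhood of each root.

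On the event $\mathcal E$ of Lemma \ref{lem:boolean}, one of the values $t_{D+c}$, $c\in C$, lies within $\xi$ of one root. The remaining ones, as well as $t_A$ and $t_B$, lie within $\xi$ of the other root. Let $y$ be within $\xi$ of the former root. Since $2\xi<\frac12(L-2\xi)$ and $L-2\xi\geq\frac12(L+2\xi)$, exactly one element of $C$ repairs at $y$. Thus
\begin{align*}
F_1(t,\mu)\geq\PP(\mathcal E)\,(w-o(1))\,(L-2\xi)^4\geq(1-o(1))\,\frac jN\,\frac{(1-\xi)^4}{w(1-w)^2}\,.
\end{align*}
Now use $w(1-w)^2\leq4/27$ and let $\xi\to0$.
\end{proof}

\begin{theorem}[Bernoulli data are asymptotically the worst case]
\label{thm:constant}
Let $N=2n+j$, where $j=j(n)\geq1$ and $j/n\to0$. Then
\begin{align*}
K(n,N)=(1+o(1))\,\frac4{27}\,\beta_j\,\frac Nj\,.
\end{align*}
The same holds if the supremum in \eqref{eq:K} is restricted to Bernoulli data, uniform priors on two success probabilities, and the posterior mean.
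\end{theorem}
\begin{proof}
The lower bound, also in the restricted form, is \eqref{eq:bernoulli}. For the upper bound we pass to subsequences and assume that either $j$ is constant or $j\to\infty$.

Let $j$ be constant and $0<\eta<1$. For large $n$, all $t$ and all $\mu$ with finite variance satisfy
\begin{align*}
F_1(t,\mu)+\eta\,F(t,\mu)\geq(1-\eta)\,\frac{27j}{4N}\,\Var(\mu)^2\,.
\end{align*}
Indeed, a sequence of counterexamples, normalized to mean $0$ and variance $1$, would have $F=O(1/N)$ and contradict Lemma \ref{lem:F1}. Taking expectations and using \eqref{eq:EF} and \eqref{eq:EF1} gives
\begin{align}
\label{eq:fixedj}
\EE[\Var(\mu)^2]\leq\frac{4N}{27j}\cdot\frac{\beta_j+\eta}{1-\eta}\;\EE_\pi[R_T^2]\,,
\end{align}
where $\mu$ is the posterior given any data that include $\xx_N$. Letting $\eta\to0$ settles this case.

Now let $j\to\infty$. Fix an integer $J\geq1$ and put
\begin{align*}
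b=\lfloor j/(J+2)\rfloor\,,\qquad n'=\lceil n/b\rceil\,,\qquad N'=2n'+J\,.
\end{align*}
We regard blocks of $b$ observations as single observations. Then $T$ is an estimator based on $n'$ blocks, and $\xx_N$ includes $N'$ blocks because $N'b\leq2n+(J+2)b\leq N$. Moreover $n'\to\infty$ and $N'\sim(J+2)N/j$. Applying \eqref{eq:fixedj} to the blocks yields
\begin{align*}
\limsup\frac jN\,K(n,N)\leq\frac4{27}\cdot\frac{J+2}J\,\beta_J\,.
\end{align*}
As $J\to\infty$ the right hand side tends to $4/(27e)$, which is also the limit of $\frac4{27}\beta_j$.
\end{proof}

\section{Higher moments and the $L^2$ limit}
\label{sec:higher}

A criterion that guards against rarer events than \eqref{eq:VPVC} would use higher moments of $u_N^2$. The median trick controls the $r$-th moment with $(2r-1)n$ observations. For large $r$ and $n$, about half as many are enough.

\begin{theorem}[The threshold for higher moments]
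\label{thm:higher}
Let $r\geq2$ be an integer. The ratio $\EE[u_N^{2r}]/\EE_\pi[R_T^r]$ is bounded over all models, priors and estimators $T(\xx_n)$ with $0<\EE_\pi[R_T^r]<\infty$ if and only if $N\geq r(n+1)-1$.
\end{theorem}
\begin{proof}
Let $N\geq r(n+1)-1$, and call a family of $r$ pairwise disjoint $n$-sets a \emph{packing}. Every two-coloring of the $n$-sets has a monochromatic packing. This is the two-color case of a theorem of Alon, Frankl and Lov\'asz \cite{AFL}, and we recall the short induction. The claim is clear for $r=1$ and for constant colorings. Otherwise there are two sets of different colors whose union has $n+1$ elements. Remove these elements, find $r-1$ disjoint sets of one color among the rest, and add the removed set of that color.

Let $\widetilde T$ be the maximum of $\min_iT_{A_i}$ over all packings $\{A_1,\ldots,A_r\}$. Some packing has $T_{A_i}\geq\widetilde T$ for all $i$. None has $T_{A_i}>\widetilde T$ for all $i$, so by the coloring statement some packing has $T_{A_i}\leq\widetilde T$ for all $i$. On whichever side of $\widetilde T$ the value $\theta_0$ lies, we get
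\begin{align}
\label{eq:packing}
(\widetilde T-\theta_0)^{2r}\leq\sum_{\text{packings}}\;\prod_{i=1}^r(T_{A_i}-\theta_0)^2\,.
\end{align}
Each summand has expectation $\EE_\pi[R_T^r]$. By Jensen's inequality $u_N^{2r}\leq\EE[(\widetilde T-\theta_0)^{2r}\,|\,\xx_N]$, so the ratio is at most the number of packings.

Now let $N\leq r(n+1)-2$ and put $l=\min\{r-1,N\}$. Take Bernoulli data with success probability $z$ if $\theta_0=0$ and $1-z$ if $\theta_0=1$, and let $z\to0$. Choose the prior weights so that $\pi_0z^l=\pi_1z^{N-l}=:W$. A fixed sequence with $l$ successes has probability $(2+o(1))W$ and posterior variance $1/4-o(1)$. So $\EE[u_N^{2r}]$ is at least of order $W$. For $T=\max_{i\leq n}x_i$, however,
\begin{align*}
\EE_\pi[R_T^r]\leq\pi_0(nz)^r+\pi_1z^{nr}=W\big(n^rz^{r-l}+z^{nr-N+l}\big)=o(W)\,,
\end{align*}
since both exponents are positive.
\end{proof}

We finally return to Assumption 3.1 of \cite{ME}. Its point 2 consists of two $L^2$ limits, one under a fixed true parameter and one under the joint law. The second is the one behind \eqref{eq:ME}, and its verification in general was left to future work. For this purpose the ordinary median trick is sufficient.

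\begin{proposition}
\label{prop:L2}
Assume the following.
\begin{enumerate}
\item There are statistics $S_n$ and a measurable function $V\geq0$ such that, for $\pi$-almost every $\theta$, the posterior law of $\sqrt n(\theta_0-S_n)$ converges weakly to $\mathcal N(0,V(\theta))$ in probability given $\theta$.
\item There are estimators $T_n(\xx_n)$ and a function $U$ with $\EE_\pi[U^2]<\infty$ such that $nR_{T_n}\leq U$ for all large $n$.
\end{enumerate}
Then $\EE[|nu_n^2-V(\theta)|^2]\to0$.
\end{proposition}
\begin{proof}
We only consider large $n$. Let $\widetilde T_n$ be the median of the values of $T_{\lfloor n/5\rfloor}$ on five disjoint blocks, and let $Y_n=n(\widetilde T_n-\theta_0)^2$. Three of the five errors are at least as large as the error of the median. Summing over triples as in \eqref{eq:packing} gives $\EE[Y_n^3\,|\,\theta]\leq(cU)^3$ with an absolute constant $c$. Hence
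\begin{align*}
\sup_n\EE\big[Y_n^2\,\mathbf 1\{Y_n>M\}\big]\leq\EE_\pi\big[\min\{(cU)^2,(cU)^3/M\}\big]\longrightarrow0\qquad(M\to\infty)\,.
\end{align*}
So the $Y_n^2$ are uniformly integrable. Since $nu_n^2\leq\EE[Y_n\,|\,\xx_n]$, the same holds for $(nu_n^2)^2$.

Let $y,y'$ be independent draws from the posterior of $\theta_0$, and put $Z_n=n(y-y')^2/2$, so that $nu_n^2=\EE[Z_n\,|\,\xx_n]$. The variable $Z_n$ is bounded by a sum of two variables distributed as $Y_n$. Therefore $\sup_n\EE[(Z_n-M)_+]\to0$ as $M\to\infty$. For fixed $M$, point 1 shows that $\EE[\min\{Z_n,M\}\,|\,\xx_n]$ converges in probability to the integral of $\min\{x^2,M\}$ against $\mathcal N(0,V(\theta))$. This integral increases to $V(\theta)$ as $M\to\infty$. Thus $nu_n^2\to V(\theta)$ in probability, and uniform integrability gives convergence in $L^2$.
\end{proof}

Point 1 is the conclusion of the Bernstein--von Mises theorem \cite[Theorem 10.1]{vdV}, with $V$ the entry of the inverse Fisher matrix that belongs to $\theta_0$. For a Poisson rate, a Bernoulli probability and a normal mean with unknown variance, which are the models considered in \cite{ME}, the sample mean satisfies point 2 with $U=V=I_{\theta_0}^{-1}$. In these models the limit under the joint law therefore holds for every prior with a continuous density that satisfies the moment condition $\EE_\pi[I_{\theta_0}^{-2}]<\infty$ of \cite{ME}, whether or not it is conjugate.

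\section{Conclusions}

For conditionally i.i.d.\ data, the prior second moment of the mean squared error at sample size $n$ controls the variation of the posterior variance, uniformly over models and priors, from sample size $2n+1$ on and not before. From $3n$ on it does so with constant one. This gives a sufficient condition for the VPVC that needs neither regularity nor a small $\eps$. Near the threshold we found the best constant to leading order, and no model is asymptotically worse than Bernoulli trials with a prior on two points.

We have not determined $K(n,N)$ when $N/n$ stays strictly between $2$ and $3$. Since $K(1,2)=\infty$, the condition $N\geq3n$ for the constant one is optimal at $n=1$. For large $n$ the smallest ratio $N/n$ at which $K(n,N)=1$ remains open.

\end{document}
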